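# A Variance-Reduced Bregman Proximal Point Algorithm with Near-Optimal Complexity for Similar Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal step costs more than a gradient step, but the known guarantees for variance-reduced Bregman proximal point algorithms are those of their gradient counterparts. We quantify what the proximal step can gain. Consider the average of $n$ convex, possibly nonsmooth functions whose pairwise differences have $\delta$-Lipschitz gradients in some norm. Let the kernel be strongly convex in that norm, let the average be $\mu$-strongly convex relative to the kernel, and set $\kappa=\delta/\mu$. We give an algorithm that reaches expected accuracy $\varepsilon$ with
$$O\Big(\big(n+\sqrt{n\kappa\log(2+\kappa)}\big)\log(1/\varepsilon)\Big)$$
gradient and proximal calls in expectation. The best previous bound, for the Euclidean kernel, has $n^{3/4}\sqrt\kappa$ in place of the square root. The dimension, smoothness constants, gain function and symmetry coefficient do not enter our bound. The minimizer may lie on the boundary, and the proximal steps may be inexact. In high-dimensional Euclidean space with $\kappa\ge20n$, a lower bound matches up to the factor $\sqrt{\log\kappa}$ for small $\varepsilon$. The main tool is a minibatch inequality for convex functions that replaces the usual variance bound, which fails in this setting.

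## 1. Introduction

We study the finite-sum problem
$$\operatorname*{minimize}_{x\in\operatorname{dom}h}\; F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where the $f_i$ are convex and $h$ is the kernel of a Bregman distance.

**Variance-reduced Bregman proximal point algorithms.** Traoré and Ochs [1] carried the SAGA- and SVRG-type proximal point methods of [2] over to Bregman distances. Their analysis bounds each implicit step by an explicit one. The stepsize is therefore of order $1/(GL)$, where $L$ is a relative smoothness constant and $G$ bounds the gain function of [3]. The resulting guarantees are the same as for Bregman gradient methods. Nonsmooth components, inexact steps and boundary minimizers are left open in [1]. This raises a basic question: how fast can variance reduction be when the proximal step is fully exploited?

**Similarity.** A proximal step on one component handles all the curvature that the components share. The cost should thus depend only on how much they differ. The standard measure is a Lipschitz constant $\delta$ of the maps $\nabla(f_i-f_j)$ [4, 5]. When $f_i$ is the loss of the $i$-th client in federated learning, $\delta$ can be far smaller than $L$, and the number of calls bounds the number of vectors communicated, up to a constant factor. For the Euclidean kernel, with $\kappa=\delta/\mu$ and logarithms omitted, the bounds are as follows.

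| Method | Without acceleration | With acceleration |
|---|---|---|
| Full participation [6] | | $n\sqrt\kappa$ |
| Khaled and Jin [7] | $n+\kappa^2$ | $n+n^{3/4}\sqrt\kappa$ |
| Lin, Han, Ye and Zhang [8] | $n+\sqrt n\,\kappa$ | $n+n^{3/4}\sqrt\kappa$ |
| This paper | $n+\kappa$ | $n+\sqrt{n\kappa}$ |

Condat, Gasanov and Richtárik [9] obtain $n+\sqrt n\,\kappa$ for Point-SAGA under a related assumption.

The results of [7, 8] also hold with the mean-square constant $\delta_2$ in place of $\delta$, and [8] does not need convex components. The exponent $3/4$ is optimal in terms of $\delta_2$ [8]. Since $\delta_2\le\delta\le\sqrt{2n}\,\delta_2$, our accelerated bound implies theirs for convex components, up to a logarithm. It improves the leading term by a factor $n^{1/4}$ when $\delta$ and $\delta_2$ are comparable.

The closest idea is the statistical preconditioning of Dragomir, Even and Hendrikx [3]. Every $f_i$ is $1$-smooth relative to $f_1+\frac\delta2\|\cdot\|_2^2$, and Bregman SAGA with this kernel has complexity $n+G\kappa$. For quadratics $G=1$, so the bound $n+\kappa$ is known in that case. It is also known asymptotically under higher-order smoothness. For general convex components, $G$ is not controlled by $\delta$ and $\mu$.

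**Contributions.** We assume convex components, similarity in a norm, and a kernel that is strongly convex in that norm.

1. We prove a dimension-free inequality for minibatches of logarithmic size (Proposition 4.2).
2. For relatively strongly convex $F$, we deduce the last row of the table, with inexact steps and boundary minimizers allowed (Theorem 4.3 and Section 5). We also treat merely convex $F$.
3. In the Euclidean case with $\kappa\ge20n$, we show that $\sqrt{n\kappa}$ cannot be improved, even by proximal steps with arbitrary kernels (Theorem 6.1). This part adapts a construction of Woodworth and Srebro [10].

## 2. Preliminaries

### 2.1. Notation

We fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, and write $[n]=\{1,\dots,n\}$. For a list $S$ of indices, a subscript $S$ denotes the average over the list, as in $g_S=|S|^{-1}\sum_{i\in S}g_i$. The *midpoint gap* of a function $\phi$ is
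$$\Gamma_\phi(y,y')=\phi(y)+\phi(y')-2\phi\big(\tfrac{y+y'}2\big).$$
It is linear in $\phi$, and nonnegative when $\phi$ is convex.

### 2.2. Bregman distance

The kernel $h$ is proper, lower semicontinuous (lsc) and $1$-strongly convex for $\|\cdot\|$. It is differentiable on the nonempty interior of its domain and has no subgradient on the boundary. Two examples are $\frac12\|\cdot\|_2^2$ and the entropy on the simplex with the $\ell_1$ norm. In the second example we identify the affine hull of the simplex with $\mathbb R^{d-1}$.

Given a gradient or a specified subgradient $\phi'(y)$, put
$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\phi'(y),x-y\rangle .$$
We use $D_h(x,y)\ge\frac12\|x-y\|^2$, $\Gamma_h(x,y)\ge\frac14\|x-y\|^2$, and the three points identity
$$\langle\nabla h(y)-\nabla h(z),y-x\rangle=D_h(x,y)+D_h(y,z)-D_h(x,z).\tag{2}$$

## 3. Problem setting

Let $X=\operatorname{dom}F\cap\operatorname{dom}h$.

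**Assumptions 3.1.**

- **(A.i)** Each $f_i$ is proper, lsc and convex. The set $\operatorname{dom}F$ meets $\operatorname{int}\operatorname{dom}h$, and some $x_*\in X$ solves (1).
- **(A.ii)** We have $f_i=\varphi+g_i$, where $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is common to all components and $g_i:\mathbb R^d\to\mathbb R$ is differentiable. For some $\delta>0$ and all $i,j$, the map $\nabla g_i-\nabla g_j$ is $\delta$-Lipschitz on $\operatorname{dom}h$, from $\|\cdot\|$ to $\|\cdot\|_*$.
- **(A.iii)** The function $F-\mu h$ is convex on $X$ for some $\mu>0$.

Neither $\varphi$ nor $g_i$ has to be convex, and $\nabla g_i$ need not be Lipschitz. A *call* is one evaluation of some $\nabla g_i$ or one proximal step on some $f_i$.

Put $g=\frac1n\sum_i g_i$ and $w_i=g_i-g$. Then $f_i=F+w_i$, $\sum_iw_i=0$, and $\nabla w_i$ is $\delta$-Lipschitz on $\operatorname{dom}h$. Comparing directional derivatives gives
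$$\partial f_i(x)=\partial F(x)+\nabla w_i(x).\tag{3}$$

**Remark 3.2 (the usual variance bound fails).** The standard route to the complexity $n+\kappa$ would bound the variance of $\nabla w_i(b)-\nabla w_i(a)$ by $O(\delta)D_F(b,a)$. No such bound holds. In the Euclidean plane, take
$$f_{1,2}(x)=\tfrac L2\big(x_2\pm\tfrac{\delta}{2L}x_1\big)^2,\qquad a=0,\quad b=(1,0).$$
Then $f_1-f_2=\delta x_1x_2$, while the variance equals $2L\,D_F(b,a)$, with $L$ arbitrarily large.

In this example the noise points in a direction where $F$ is steep, so a proximal step suppresses it. The difficulty is to prove such an effect when the steep directions change from point to point.

## 4. A variance-reduced Bregman proximal point algorithm

Fix $\tau,p\in(0,1]$ and set
$$\kappa=\frac\delta\mu,\qquad \alpha=\frac1{16\tau\delta},\qquad m=\min\Big\{n,\ \big\lceil3700\log\big(612(1+\kappa)\big)\big\rceil\Big\}.$$
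We have not optimized the numerical constants. The algorithm maintains an iterate $z_k$, an anchor $a_k$ with a subgradient $s_k\in\partial F(a_k)$, and a correction $\rho_k$.

**Algorithm 4.1.** Choose $z_0\in\operatorname{int}\operatorname{dom}h$ and set $\rho_0=0$. Find a point $a_0$ and a subgradient $r$ of
$$f_1-\langle\nabla w_1(z_0),\cdot\rangle+2\delta D_h(\cdot,z_0)$$
at $a_0$ with $\|r\|_*\le\delta\|a_0-z_0\|$. Put
$$s_0=r+\nabla w_1(z_0)-\nabla w_1(a_0)-2\delta\big(\nabla h(a_0)-\nabla h(z_0)\big).$$
Then, for $k=0,1,\dots$:

1. Choose an index $j=j_k$, either fixed or at random. Then draw a list $S$ of $m$ independent uniform indices. If $m=n$, take $S=[n]$ instead.

2. Set $x_k=\tau z_k+(1-\tau)a_k$ and
$$e_k=\nabla g_j(x_k)-\big[\nabla g(a_k)+\nabla g_S(x_k)-\nabla g_S(a_k)\big]+\tfrac12s_k+\rho_k .$$

3. Define
$$\Phi_k(z)=\tfrac1\tau f_j\big(\tau z+(1-\tau)a_k\big)-\langle e_k,z\rangle+\tfrac\mu4D_h(z,a_k)+\tfrac1\alpha D_h(z,z_k).$$
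Find $z_{k+1}$ and $r_k\in\partial\Phi_k(z_{k+1})$ with $\|r_k\|_*\le\tau\delta\|z_{k+1}-z_k\|$. Set $y_k=\tau z_{k+1}+(1-\tau)a_k$.

4. Draw a fresh uniform index $l$ and set
$$\rho_{k+1}=\nabla(g_j-g_l)(y_k)-\nabla(g_j-g_l)(x_k)-r_k .$$

5. With probability $1-p$, keep $(a_{k+1},s_{k+1})=(a_k,s_k)$. Otherwise compute $\nabla g(y_k)$ and set $(a_{k+1},s_{k+1})=(y_k,s_k')$, where
$$s_k'=r_k+e_k-\nabla w_j(y_k)-\tfrac\mu4\big(\nabla h(z_{k+1})-\nabla h(a_k)\big)-\tfrac1\alpha\big(\nabla h(z_{k+1})-\nabla h(z_k)\big).\tag{4}$$

Each subproblem is strongly convex, and its exact solution is admissible with zero residual. The subdifferential sum rule applies because $\operatorname{dom}F$ meets $\operatorname{int}\operatorname{dom}h$. Together with (3), it shows that all iterates lie in $\operatorname{int}\operatorname{dom}h$, that $s_0\in\partial F(a_0)$, and that $s_k'\in\partial F(y_k)$. The distances $D_F(\cdot,a_k)$ and $D_F(\cdot,y_k)$ always refer to $s_k$ and $s_k'$. We take the inner solver to be deterministic, so every iterate has finitely many possible values.

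Several ingredients are known. The random anchor update is that of loopless SVRG [11]. The coupling through $\tau$ comes from [12, 13], and its use inside a proximal step from [14]. The correction $\rho_k$ is a sampled forward-reflected term [15], and the stopping rule is a relative error criterion in the spirit of [16]. The term $\frac12s_k$ damps the full gradient at the anchor, as is also possible in DANE [4]. Here it produces the term $D_F(y_k,a_k)$ that absorbs the noise.

### 4.1. Convergence analysis

The following inequality replaces the variance bound. Its point $y$ may depend on the minibatch in any way.

**Proposition 4.2 (minibatch inequality).** *Assume (A.i) and (A.ii), with the Lipschitz condition needed only on $X$. Let $a,b\in X$ carry given subgradients of $F$, with $b\in\operatorname{int}\operatorname{dom}h$. For $\sigma\in(0,1]$, put*
$$R(y)=D_F(y,a)+D_F(y,b)+2\delta D_h(y,b)+\sigma\delta\|y-a\|^2 .$$
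*Let $S$ consist of $m\ge3700\log(153/\sigma)$ independent uniform indices. Then every $X$-valued function $y=y(S)$ satisfies*
$$\mathsf E\,\langle\nabla w_S(b)-\nabla w_S(a),\,b-y\rangle\le\tfrac14\,\mathsf E\,R(y).$$

The proof builds a regularizer from copies of $F$ dilated about $a$ and $b$ at logarithmically many scales. This regularizer appears only in the analysis. The logarithm is necessary in the proposition (Remark A.3).

**Theorem 4.3 ($F$ is $\mu$-relatively strongly convex).** *Under Assumptions 3.1, for all $\tau,p\in(0,1]$ and $k\ge0$, Algorithm 4.1 satisfies*
$$\mathsf E\,F(a_k)-F(x_*)\le47\,\delta\,D_h(x_*,z_0)\,(1-\eta)^k,\qquad \eta=\min\Big\{p\tau,\ \frac p4,\ \frac1{128\,\tau\kappa}\Big\}.$$

## 5. Instantiation of specific algorithms

Throughout this section, $p=m/n$, $D>0$ is an upper bound on $D_h(x_*,z_0)$, and $K=2+\delta D/\varepsilon$. The *complexity* is the expected number of calls needed to obtain $\mathsf E F(a_k)-F(x_*)\le\varepsilon$. All implied constants are absolute.

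### 5.1. Without momentum

For $\tau=1$, step 3 is an ordinary Bregman proximal step on a linear perturbation of $f_{j_k}$, with stepsize $1/(16\delta+\mu/4)$. It has the form of the generic step of [1], although the perturbation is no longer centered.

**Corollary 5.1.** *Under Assumptions 3.1, the choice $\tau=1$ has complexity*
$$O\big((n+\kappa\log(2+\kappa))\log K\big).$$

### 5.2. With momentum

For $\tau<1$, step 3 is a Bregman proximal step on $f_{j_k}$ for the rescaled kernel $y\mapsto h(a_k+(y-a_k)/\tau)$. If $h=\frac12\|\cdot\|_2^2$, this is again the usual proximity operator.

**Corollary 5.2.** *Under Assumptions 3.1, the choice $\tau=\min\{\frac14,(128p\kappa)^{-1/2}\}$ has complexity*
$$O\Big(\big(n+\sqrt{n\kappa\log(2+\kappa)}\big)\log K\Big).$$

**Corollary 5.3 ($F$ is only convex).** *Assume (A.i) and (A.ii). Apply the method of Corollary 5.2 to the functions $f_i+\mu D_h(\cdot,z_0)$ with $\mu=\varepsilon/(2D)$. Its complexity for the original problem is*
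$$O\big((n+\sqrt{nK\log K})\log K\big).$$

On the simplex, with similarity measured in $\ell_1$ and $z_0$ uniform, one can take $D=\log d$.

**Remark 5.4 (cost of the inner solver).** Consider Corollary 5.2 in the Euclidean case with $\kappa\ge n$. Suppose that $j_k=1$ for all $k$ and that $f_1$ is $L$-smooth, with $L\ge\delta$. The curvature of $\Phi_k$ then lies between $16\tau\delta$ and $O(\tau L)$. Accelerated gradient descent started at $z_k$ meets the stopping rule in $O(\sqrt{L/\delta}\,\log(2L/\delta))$ steps. Up to logarithms, the whole method uses $\sqrt{nL/\mu}$ gradients, as Katyusha does [12], but only $\sqrt{n\delta/\mu}$ of them involve components other than $f_1$.

## 6. Lower bound

In this section the norm is Euclidean and we allow a stronger oracle. A call specifies an index $i$ and any proper lsc convex function $\psi$. It returns the minimizer $x$ of $f_i+\psi$, together with $f_i(x)$ and $\nabla f_i(x)$. This covers exact Bregman proximal steps for every kernel. It also covers gradient evaluations, by taking $\psi$ to be the indicator of a point.

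**Theorem 6.1.** *Let $n\ge2$, $\kappa=\delta/\mu\ge20n$ and $k\ge1$. There are a dimension $d$ and a random instance with the following properties. Its components are differentiable, $\mu$-strongly convex and satisfy (A.ii), and $\|x_*\|\le1$. The output $\hat x$ of any randomized method making at most $k$ calls satisfies, with probability at least $4/5$,*
$$F(\hat x)-F(x_*)\ge\frac\mu{20}\exp\Big(-\frac{38\,k}{\sqrt{n\kappa}}\Big).$$

Thus $\Omega(\sqrt{n\kappa}\log(1/\varepsilon))$ calls are necessary as $\varepsilon\to0$. By Markov's inequality, the same holds for the expected number of calls. In this regime, Corollary 5.2 is optimal up to a factor $O(\sqrt{\log\kappa})$.

## 7. Conclusion

For convex components, proximal steps allow the smoothness constant in the optimal finite-sum rate to be replaced by the similarity constant, at the price of a factor $\sqrt{\log(2+\kappa)}$. We do not know whether another algorithm can remove this factor. Our assumptions require a norm in which the kernel is strongly convex. Similarity measured only relative to a kernel, such as the Burg entropy on the whole orthant, is not covered.

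## Appendix A. Proofs

### A.1. Fundamental results

Fix a center $c\in X$ and integers $J,N\ge1$, and let $q=1+1/J$. For a function $\phi:X\to\mathbb R$ and $t\in\mathbb Z$, define
$$P_t\phi(y)=(1+q^t)\,\phi\Big(c+\frac{y-c}{1+q^t}\Big),$$
$$T\phi=\frac1J\sum_{t=N}^{N+J-1}\big(P_{-t}\phi-P_t\phi\big),\qquad \Psi\phi=\sum_{|t|<N+J}P_t\phi .$$
These operators are linear. The first lemma controls the variation of $T\phi$ by the curvature of $\Psi\phi$. The second shows that $T$ is close to the identity on smooth functions.

**Lemma A.1.** *Let $\phi\ge0$ be convex on $X$, with $\phi(c)=0$. Then each $P_t\phi$ is convex, $0\le P_t\phi\le\phi$, and for all $y,y'\in X$,*
$$|T\phi(y')-T\phi(y)|\le\tfrac3J\,\phi(y)+2\,\Gamma_{\Psi\phi}(y,y').$$

**Proof.** Write $P_t=P_t\phi$ and $\Gamma_t=\Gamma_{P_t}(y,y')$. The perspective function
$$(y,r)\mapsto(1+r)\,\phi\Big(c+\frac{y-c}{1+r}\Big)$$
is jointly convex on $X\times[0,\infty)$. It is nonincreasing in $r$ because $\phi(c)=0$. This proves the first two claims. It also shows that the increments $\pi_t=P_{t-1}-P_t$ are nonnegative and satisfy $\sum_t\pi_t\le\phi$.

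Let $\lambda=q/(1+q)$ and $y_\lambda=\lambda y+(1-\lambda)y'$. Since $\lambda q^{t-1}+(1-\lambda)q^{t+1}=q^t$, joint convexity gives
$$P_t(y_\lambda)\le\lambda P_{t-1}(y)+(1-\lambda)P_{t+1}(y').$$
The midpoint of $y$ and $y'$ is the convex combination $\frac1{2\lambda}y_\lambda+(1-\frac1{2\lambda})y'$. Convexity of $P_t$ therefore gives
$$P_t(y_\lambda)\ge\lambda P_t(y)+(1-\lambda)P_t(y')-\lambda\Gamma_t .$$
Combining the two inequalities, we obtain
$$\pi_{t+1}(y')\le q\big(\pi_t(y)+\Gamma_t\big).\tag{5}$$
The same holds with $y$ and $y'$ exchanged.

By telescoping, $T\phi=\sum_t\beta_t\pi_t$, where $\beta_t$ is the fraction of integers $u\in[N,N+J-1]$ with $-u<t\le u$. These weights lie in $[0,1]$ and satisfy $|\beta_{t+1}-\beta_t|\le1/J$. Both $\beta_t$ and $\beta_{t+1}$ vanish when $|t|\ge N+J$. In particular $0\le T\phi\le\phi$.

Multiplying (5) by $\beta_{t+1}$ and summing gives
$$T\phi(y')\le q\big(T\phi(y)+\tfrac1J\phi(y)\big)+q\,\Gamma_{\Psi\phi}\le T\phi(y)+\tfrac3J\phi(y)+2\Gamma_{\Psi\phi}.$$
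Multiplying the exchanged inequality by $\beta_t/q$ and summing gives
$$T\phi(y')\ge q^{-1}\big(T\phi(y)-\tfrac1J\phi(y)\big)-\Gamma_{\Psi\phi}\ge T\phi(y)-\tfrac2J\phi(y)-\Gamma_{\Psi\phi}.\qquad\square$$

**Lemma A.2.** *Let $\phi$ have a $\delta$-Lipschitz gradient on $X$, with $\phi(c)=0$ and $\nabla\phi(c)=0$. Then*
$$|\phi(y)-T\phi(y)|\le q^{-N}\delta\|y-c\|^2\qquad\text{and}\qquad\Gamma_{P_t\phi}\le\delta\,\Gamma_h .$$

**Proof.** Put $v=y-c$ and $Q(s)=\int_0^1\langle\nabla\phi(c+\theta sv),v\rangle\,d\theta$ for $s\in[0,1]$. Then $Q(0)=0$, $Q(1)=\phi(y)$ and $P_t\phi(y)=Q(1/(1+q^t))$. The function $Q$ is Lipschitz with constant $\delta\|v\|^2/2$. For $t\ge N$, both $|P_t\phi(y)|$ and $|P_{-t}\phi(y)-\phi(y)|$ are therefore at most $q^{-N}\delta\|v\|^2/2$. This proves the first bound.

The gradient of $P_t\phi$ is $\delta$-Lipschitz. Hence $\Gamma_{P_t\phi}(y,y')\le\frac\delta4\|y-y'\|^2\le\delta\Gamma_h(y,y')$. $\square$

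**Proof of Proposition 4.2.** Take $J=56$, $N=\lceil57\log(56/\sigma)\rceil$ and $M=2(N+J)-1$. Then $q^{-N}\le\sigma/J$ and $m\ge64(N+J)$. A superscript on $T$ or $\Psi$ indicates the center.

*Step 1: affine functions and their surrogates.* For $c\in\{a,b\}$, let
$$\phi^c=D_F(\cdot,c),\qquad \phi_i^c=\phi^c+D_{w_i}(\cdot,c).$$
By (3), $\phi_i^c$ is a Bregman distance of the convex function $f_i$. It is thus convex, nonnegative and zero at $c$. Its average over $i$ is $\phi^c$. Define
$$\ell_i=D_{w_i}(\cdot,a)-D_{w_i}(\cdot,b),\qquad \tilde\ell_i=T^a\phi_i^a-T^a\phi^a-T^b\phi_i^b+T^b\phi^b .$$
Both families average to zero over $i$. The function $\ell_i$ is affine, with slope $\nabla w_i(b)-\nabla w_i(a)$. Since $\mathsf E\,\ell_S(b)=0$, it suffices to prove
$$\mathsf E\min_{X}\big(\ell_S+\tfrac14R\big)\ge0.\tag{6}$$
By linearity of $T$ and Lemma A.2,
$$|\ell_i(y)-\tilde\ell_i(y)|\le q^{-N}\delta\big(\|y-a\|^2+\|y-b\|^2\big)\le\tfrac1JR(y).\tag{7}$$

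*Step 2: one regularizer for all components.* Let
$$\Omega=4\Psi^a\phi^a+4\Psi^b\phi^b+4M\delta D_h(\cdot,b).$$
This function is convex, and $0\le\Omega\le4MR$. Lemma A.2 gives $\Gamma_{\Psi^c\phi_i^c}\le\Gamma_{\Psi^c\phi^c}+M\delta\Gamma_h$. Applying Lemma A.1 to the four terms of $\tilde\ell_i$, we obtain
$$\tilde\ell_i(y')+\Gamma_\Omega(y,y')\ge\tilde\ell_i(y)-\tfrac3J\big(\phi_i^a+\phi^a+\phi_i^b+\phi^b\big)(y).\tag{8}$$
For fixed $y$, the average over $i$ of the right-hand side is at least $-\frac6JR(y)$.

*Step 3: adding the samples one at a time.* We use a be-the-leader argument [17]; see [18] for the use of strong convexity to bound linear empirical processes. Write $S=(i_1,\dots,i_m)$. For $0\le t\le m$, let $v_t$ minimize
$$\Lambda_t=\Omega+\tfrac{7(t+1)}JR+\sum_{u=1}^t\ell_{i_u}$$
over $X$. Extended by $+\infty$ outside $X$, this function is lsc and strongly convex. Hence $v_t$ exists and depends only on $i_1,\dots,i_t$.

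Since $v_{t-1}$ is a minimizer and $\Lambda_{t-1}-\Omega$ is convex,
$$\Lambda_{t-1}(v_t)-\Lambda_{t-1}(v_{t-1})\ge\Gamma_{\Lambda_{t-1}}(v_{t-1},v_t)\ge\Gamma_\Omega(v_{t-1},v_t).$$
Together with (7), this yields
$$\Lambda_t(v_t)\ge\Lambda_{t-1}(v_{t-1})+\Gamma_\Omega(v_{t-1},v_t)+\tilde\ell_{i_t}(v_t)+\tfrac6JR(v_t).$$
Now apply (8) with $y=v_{t-1}$, which is independent of $i_t$. It follows that
$$\mathsf E\big[\Lambda_t(v_t)-\tfrac6JR(v_t)\big]$$
is nondecreasing in $t$. It is nonnegative at $t=0$, so $\mathsf E\min\Lambda_m\ge0$. Finally,
$$\Lambda_m\le m\,\ell_S+\Big(4M+\frac{m+1}8\Big)R\le m\big(\ell_S+\tfrac14R\big),$$
which proves (6). $\square$

**Remark A.3 (the logarithm in Proposition 4.2 is necessary).** Write $s(y)=\sum_ly_l$. Let $F(y)=\sum_ly_l\log y_l$ on $X=\{y\in\mathbb R^d_+:d^{-10}\le s(y)\le1\}$. Index the components by $r\in\{\pm1\}^d$ and take $w_r(y)=\frac13\langle r,y\rangle\log s(y)$ on $X$. Then
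$$|\nabla^2w_r(y)[v,v]|\le\frac{\|v\|_1^2}{s(y)}\le\nabla^2F(y)[v,v],$$
so $F+w_r$ is convex. For the norm $\|v\|^2=\|v\|_2^2+d^{22}s(v)^2$ and $d\ge4$, similarity holds on $X$ with $\delta=1$.

Take $h=\frac12\|\cdot\|^2$, $b=(1/d,\dots,1/d)$, $a=d^{-10}b$ and $\sigma=d^{-22}$. Then $\nabla w_r(b)-\nabla w_r(a)=\frac{10}3(\log d)\,r$, and $R\le12\log d+3$ at every standard basis vector. If $m\le\frac12\log_2d$, then with probability at least $1-e^{-\sqrt d}$ some coordinate equals $-1$ in all $m$ samples. Choose $y$ to be the basis vector at which the sample mean is smallest. The left-hand side in the proposition is then $(\frac{10}3-o(1))\log d$, which exceeds the right-hand side for large $d$.

### A.2. Technical lemmas

Let $\mathsf E_k$ denote expectation conditional on everything drawn before the minibatch of iteration $k$. Within that iteration, we abbreviate
$$a=a_k,\quad z=z_k,\quad z^+=z_{k+1},\quad x=x_k,\quad y=y_k .$$
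We also set
$$\omega=\alpha\tau\delta=\tfrac1{16},\qquad \nu=\tfrac{\alpha\mu}4,\qquad Z=D_h(z^+,z),\qquad \zeta=\nabla w_S(x)-\nabla w_S(a).$$
Then $\mathsf E_k\zeta=0$ and
$$e_k=\nabla w_j(x)-\zeta+\tfrac12s_k+\rho_k.\tag{9}$$

**Lemma A.4.** *The noise term $\mathcal N=\alpha\,\mathsf E_k\langle\zeta,x_*-z^+\rangle$ satisfies*
$$\mathcal N\le\mathsf E_k\Big[\frac\alpha{2\tau}D_F(y,a)+\nu D_h(z^+,a)+\frac18Z\Big].$$

**Proof.** If $m=n$, then $\zeta=0$ and there is nothing to prove. Otherwise, consider the rescaled components
$$\hat f_i(v)=\frac\alpha\tau f_i\big(\tau v+(1-\tau)a\big),$$
and define $\hat F$ and $\hat w_i$ in the same way. These components are convex and have similarity constant $\omega$. Moreover,
$$D_{\hat F}(z^+,a)=\tfrac\alpha\tau D_F(y,a),\qquad\alpha\zeta=\nabla\hat w_S(z)-\nabla\hat w_S(a).$$

By (9), the function $\Phi^\circ=\alpha\Phi_k-\alpha\langle\zeta,\cdot\rangle$ does not depend on $S$. Let $b$ be its minimizer. Then $b\in\operatorname{int}\operatorname{dom}h$ and $\mathcal N=\alpha\mathsf E_k\langle\zeta,b-z^+\rangle$. The optimality condition at $b$ specifies a subgradient of $\hat f_j$, and hence one of $\hat F$ by (3). Put $I=D_{\hat F}(z^+,b)$ and $Y=D_h(z^+,b)$. Then
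$$\Phi^\circ(z^+)-\Phi^\circ(b)=D_{\hat f_j}(z^+,b)+(1+\nu)Y\ge I+(1-\omega)Y.$$
On the other hand, $\alpha(r_k-\zeta)\in\partial\Phi^\circ(z^+)$. The stopping rule therefore gives
$$\Phi^\circ(z^+)-\Phi^\circ(b)\le\alpha\langle\zeta,b-z^+\rangle+\omega(Z+Y).$$
Consequently,
$$\mathsf E_k\big[I+\tfrac78Y\big]\le\mathcal N+\omega\,\mathsf E_kZ.\tag{10}$$

Now split
$$\alpha\zeta=\big[\nabla\hat w_S(b)-\nabla\hat w_S(a)\big]+\big[\nabla\hat w_S(z)-\nabla\hat w_S(b)\big].$$
The pairing of the second bracket with $b-z^+$ is at most $\omega\|z-b\|\,\|b-z^+\|\le\omega(Z+3Y)$. To the first bracket we apply Proposition 4.2 for the rescaled components, with $\sigma=1/(4(1+\kappa))$. Its proof does not use the existence of a minimizer. Since $\frac\omega2+3\omega=\frac14\cdot\frac78$, we obtain
$$\mathcal N\le\mathsf E_k\Big[\tfrac14D_{\hat F}(z^+,a)+\tfrac{\sigma\omega}2D_h(z^+,a)+\omega Z+\tfrac14\big(I+\tfrac78Y\big)\Big].$$
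Inserting (10) and solving for $\mathcal N$ gives
$$\mathcal N\le\mathsf E_k\Big[\tfrac13D_{\hat F}(z^+,a)+\tfrac23\sigma\omega D_h(z^+,a)+\tfrac53\omega Z\Big].$$
The claim follows from $\sigma\omega\le\nu$ and $\frac53\omega\le\frac18$. $\square$

Write $\Delta(v)=F(v)-F(x_*)$ and $B(v)=D_F(x_*,v)$. Both are nonnegative at $a_k$ and $y_k$.

**Lemma A.5.** $\Delta(a_0)+B(a_0)\le2\delta D_h(x_*,z_0)$.

**Proof.** The left-hand side equals $\langle s_0,a_0-x_*\rangle$. By the definition of $s_0$ and (2), it is at most
$$2\delta\|a_0-z_0\|\,\|a_0-x_*\|+2\delta\big[D_h(x_*,z_0)-D_h(x_*,a_0)-D_h(a_0,z_0)\big].$$
By strong convexity of $h$, the two negative terms absorb the product. $\square$

### A.3. Proofs of Section 4.1

**Proof of Theorem 4.3.** Put $z_{-1}=z_0$. Steps 3 and 4 of the algorithm give $\|\rho_k\|_*\le2\tau\delta\|z_k-z_{k-1}\|$. Hence, for every $v$,
$$\alpha|\langle\rho_k,v\rangle|\le\tfrac18\big(D_h(z_k,z_{k-1})+\tfrac12\|v\|^2\big).\tag{11}$$
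Define
$$U_k=D_h(x_*,z_k)+\alpha\langle\rho_k,z_k-x_*\rangle+\tfrac18D_h(z_k,z_{k-1}).$$
By (11),
$$0\le U_k\le\tfrac98D_h(x_*,z_k)+\tfrac14D_h(z_k,z_{k-1}).\tag{12}$$

Let $\bar\rho=\nabla w_j(y)-\nabla w_j(x)-r_k$, which is the mean of $\rho_{k+1}$ over the index $l$. Equations (4) and (9) give
$$0=\big(s_k'-\tfrac12s_k\big)+\bar\rho-\rho_k+\zeta+\tfrac\mu4\big(\nabla h(z^+)-\nabla h(a)\big)+\tfrac1\alpha\big(\nabla h(z^+)-\nabla h(z)\big).\tag{13}$$
We pair (13) with $\alpha(z^+-x_*)$ and treat its terms in turn.

For every $v\in X$,
$$\langle s_k'-\tfrac12s_k,y-v\rangle=\tfrac12\big(F(y)-F(v)\big)+D_F(v,y)+\tfrac12D_F(y,a)-\tfrac12D_F(v,a).$$
Also $\tau(z^+-x_*)=\tau(y-x_*)+(1-\tau)(y-a)$. Taking $v=x_*$ and $v=a$, and dropping $D_F(a,y)\ge0$, we get
$$\alpha\langle s_k'-\tfrac12s_k,z^+-x_*\rangle\ge\frac\alpha{2\tau}\big[\Delta(y)-(1-\tau)\Delta(a)\big]+\alpha\big[B(y)-\tfrac12B(a)\big]+\frac\alpha{2\tau}D_F(y,a).$$

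By (2), the last two terms of (13) contribute
$$(1+\nu)D_h(x_*,z^+)+\nu D_h(z^+,a)+Z-\nu D_h(x_*,a)-D_h(x_*,z).$$
Here $\nu D_h(x_*,a)\le\frac\alpha4B(a)$ by (A.iii).

By (11), the expected contribution of $\bar\rho-\rho_k$ is at least
$$\alpha\mathsf E_k\langle\rho_{k+1},z^+-x_*\rangle-\alpha\langle\rho_k,z-x_*\rangle-\tfrac18D_h(z_k,z_{k-1})-\tfrac18\mathsf E_kZ .$$

The expected contribution of $\zeta$ is $-\mathcal N$. We add the four contributions and apply Lemma A.4. The terms $D_F(y,a)$ and $D_h(z^+,a)$ cancel, leaving
$$\mathsf E_k\Big[\frac\alpha{2\tau}\Delta(y)+\alpha B(y)+U_{k+1}+\nu D_h(x_*,z^+)+\frac58Z\Big]\le\frac{\alpha(1-\tau)}{2\tau}\Delta(a)+\frac{3\alpha}4B(a)+U_k.\tag{14}$$
Since $\nu=1/(64\tau\kappa)$, we have $\eta\le\min\{\frac14,\frac\nu2\}$. By (12),
$$U_{k+1}+\nu D_h(x_*,z^+)+\tfrac58Z\ge\big(1+\tfrac43\eta\big)U_{k+1}\ge\frac{U_{k+1}}{1-\eta}.$$

Now define
$$V_k=\frac\alpha{2\tau p}\Delta(a_k)+\frac\alpha pB(a_k)+\frac{U_k}{1-\eta}.$$
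The anchor moves to $y$ with probability $p$, so (14) yields
$$\mathsf E_kV_{k+1}\le(1-p\tau)\frac\alpha{2\tau p}\Delta(a_k)+\Big(1-\frac p4\Big)\frac\alpha pB(a_k)+U_k\le(1-\eta)V_k .$$
Hence $\mathsf E\Delta(a_k)\le\frac{2\tau p}\alpha V_0(1-\eta)^k$. Finally, Lemma A.5 gives
$$\frac{2\tau p}\alpha V_0\le\Delta(a_0)+2B(a_0)+\tfrac{128}3\delta D_h(x_*,z_0)\le47\,\delta D_h(x_*,z_0).\qquad\square$$

### A.4. Proofs of Section 5

The initialization costs $O(n)$ calls. Each iteration costs at most $2m+5+pn=3m+5$ calls in expectation. By Theorem 4.3, the complexity is $O(n+m\eta^{-1}\log K)$.

**Proof of Corollary 5.1.** For $\tau=1$, we have $\eta^{-1}\le4/p+128\kappa$. Thus $m\eta^{-1}\le4n+128m\kappa$. $\square$

**Proof of Corollary 5.2.** The stated $\tau$ gives $\eta=p\tau$, so $\eta^{-1}\le4/p+\sqrt{128\kappa/p}$. Thus $m\eta^{-1}\le4n+\sqrt{128\,nm\kappa}$. $\square$

**Proof of Corollary 5.3.** The added term is absorbed in $\varphi$, so $\delta$ is unchanged. The function $F_\mu=F+\mu D_h(\cdot,z_0)$ satisfies (A.iii) and has a minimizer $x_\mu$. The inequalities $F_\mu(x_\mu)\le F_\mu(x_*)$ and $F(x_*)\le F(x_\mu)$ imply $D_h(x_\mu,z_0)\le D$. Also,
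$$F(a_k)-F(x_*)\le F_\mu(a_k)-F_\mu(x_\mu)+\varepsilon/2.$$
Apply Corollary 5.2 with accuracy $\varepsilon/2$ and $\kappa=2\delta D/\varepsilon$. $\square$

### A.5. Proofs of Section 6

**Proof of Theorem 6.1.** As in [10], we split randomly rotated chains between pairs of components and flatten each link near zero. The width of the flat region grows with $\|x\|$, which allows unbounded queries.

*The quadratic model.* Let $P=\lfloor n/2\rfloor$ and $t_0=\lfloor2k/P\rfloor\le6k/n$. Define $\theta\in[\frac12,1)$ by $(1-\theta)^2/\theta=10n/\kappa$. Then $\log(1/\theta)\le\sqrt{10n/\kappa}$. Define $\beta\in(0,1)$ by $P\beta^2\sum_{t\ge1}\theta^{2t}=\frac14$. Choose an integer $H>k$ with $\theta^{2(H-t_0)}\le\frac19$.

Let $(v_{b,t})_{b\in[P],\,t\in[H]}$ be a uniformly random orthonormal family in $\mathbb R^d$. Chain $b$ has the links
$$L_{b,1}(x)=\langle v_{b,1},x\rangle-\beta,\qquad L_{b,t}(x)=\langle v_{b,t}-v_{b,t-1},x\rangle\quad(2\le t\le H),$$
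$$L_{b,H+1}(x)=\sqrt{1-\theta}\,\langle v_{b,H},x\rangle .$$
The optimality conditions show that
$$F^\circ(x)=\mu\|x\|^2+\frac\delta{10n}\sum_{b,t}L_{b,t}(x)^2$$
is minimized at $x^\circ=\beta\sum_{b,t}\theta^tv_{b,t}$, and $\|x^\circ\|\le\frac12$.

*The instance.* For a small $\gamma>0$, set
$$\chi_{b,t}(x)=\tfrac12\Big(|L_{b,t}(x)|-\gamma\sqrt{1+\|x\|^2}\Big)_+^2 .$$
Define
$$f_{2b-1}=\mu\|\cdot\|^2+\frac\delta5\sum_{t\text{ odd}}\chi_{b,t},\qquad f_{2b}=\mu\|\cdot\|^2+\frac\delta5\sum_{t\text{ even}}\chi_{b,t}.$$
If $n$ is odd, let $f_n=\mu\|\cdot\|^2$.

Each $\chi_{b,t}$ has a locally Lipschitz gradient. Since $|L_{b,t}(x)|\le2\sqrt{1+\|x\|^2}$, almost everywhere
$$-2\gamma\,\mathrm{Id}\preceq\nabla^2\chi_{b,t}\preceq2\nabla L_{b,t}\nabla L_{b,t}^\top+2\gamma^2\,\mathrm{Id}.$$
Within one component, the vectors $\nabla L_{b,t}$ are orthogonal and have squared norm at most $2$. For small $\gamma$, the components are therefore $\mu$-strongly convex and satisfy (A.ii).

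Moreover, $0\le F^\circ-F\le C\gamma(1+\|x\|^2)$, with $C$ independent of $d$ and of the orthonormal family. Strong convexity of $F^\circ$ implies $\|x_*-x^\circ\|\to0$ uniformly as $\gamma\to0$. In particular, $\|x_*\|\le1$ for small $\gamma$.

*A simulated run.* Fix the random seed of the method. Keep a counter $c_b$ for each chain, initially zero, and call $v_{b,t}$ *revealed* if $t\le c_b$. When a component of chain $b$ is called, increase $c_b$ by one if link $c_b+1$ belongs to that component. Then answer the call after deleting from the component all links with $t>c_b$. The answer depends only on revealed vectors. The deleted links have $t\ge c_b+2$, so they involve only unrevealed vectors.

Conditionally on the revealed vectors, an unrevealed vector is uniform on the unit sphere of their orthogonal complement. Choose $d$ large after fixing $\gamma$. By Chebyshev's inequality and a union bound, the following event has probability at least $4/5$: at each answer $x$, and at the output, every vector $v$ unrevealed at that time satisfies $|\langle v,x\rangle|\le\frac\gamma2\|x\|$.

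On this event, the deleted terms and their gradients vanish at each answer. Since those terms are nonnegative, each answer also minimizes the full function $f_i+\psi$. That minimizer is unique, so the simulated run is the true run.

*The error.* The counters sum to at most $k$. At least $P/2$ of them therefore end at $t_0$ or below. Let $\Pi$ be the orthogonal projection onto the span of the unrevealed vectors. Then
$$\|\Pi x^\circ\|^2\ge\frac P2\beta^2\sum_{t_0<t\le H}\theta^{2t}\ge\frac{\theta^{2t_0}}9,$$
whereas
$$\|\Pi\hat x\|\le\frac\gamma2\sqrt{PH}\,\Big(\frac12+\|\hat x-x^\circ\|\Big).$$
For $\gamma$ small enough, independently of $d$, these inequalities imply $\|\hat x-x_*\|^2\ge\theta^{2t_0}/10$. By strong convexity,
$$F(\hat x)-F(x_*)\ge\frac\mu{20}\theta^{2t_0}\ge\frac\mu{20}\exp\Big(-\frac{12k}n\sqrt{\frac{10n}\kappa}\Big).$$
Since $12\sqrt{10}<38$, the theorem follows. $\square$
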